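\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bp}{\mathbf p}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}

\title{Decay of the Input Memory with Depth in Ising Deep Boltzmann Machines with Gaussian Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

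\begin{document}
\maketitle

\begin{abstract}
We determine how far an input penetrates a dense Ising deep Boltzmann machine with independent centered Gaussian couplings and no biases. The visible layer is clamped and acts with strength $h$ on the first of $K+1$ hidden layers. The widths tend to infinity at fixed depth. For two inputs with overlap $\varrho\in(-1,1)$, the overlap of the two responses in layer $k$ has a deterministic limit $R_k(\varrho)$. We call $a_k=R_k(1^-)$ the memory of that layer. In the balanced machine, the two end hidden layers have half the width of the others, and every hidden spin receives the same variance $\beta^2$ from its hidden neighbors. For this machine, throughout the glass phase $\beta>1$ and for $0<h\le1$, we prove
\[
a_k\asymp\frac1{k+\ell},
\qquad
\ell=\min\bigl\{h^{-1},(K/h^2)^{1/3}\bigr\},
\qquad 0\le k\le K,
\]
with constants depending only on $\beta$. At fixed $\varrho\in(0,1)$, $R_k(\varrho)$ lies between two powers of the depth, both with exponent larger than one. By contrast, the memory is $O(k^{-2})$ at the critical point $\beta=1$ and exponentially small for $\beta<1$. For layers of equal width and fixed $\beta>1$, $h>0$, we obtain $a_k\asymp1/(k+1)$ for $k\le K/2$. The proof localizes in depth the splitting stability of the layer-wise Parisi profile.
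\end{abstract}

\section{Introduction}\label{sec:intro}

The cavity functional of Franchini, Concetti, Bardella and Pan~\cite{FCBP} gives each layer of a deep Boltzmann machine (DBM)~\cite{SH} its own Parisi profile. It belongs to the theory of layered mean-field spin glasses~\cite{ACM,CM}, where the rule that selects the physical profiles is now known~\cite{CIM,BM,BCHIM}. That rule is a variational formula at each fixed depth. It leaves open how the selected profiles behave along a long chain, and hence whether the deep layers see the input at all. In feed-forward networks with random weights, the dependence on the input overlap is lost exponentially fast, except on a critical line called the edge of chaos~\cite{Poole,Schoenholz}.

Here we answer the corresponding question for the DBM. There are hidden layers $k=0,\dots,K$, with spins $\sigma^k\in\{\pm1\}^{N_k}$ and $N_k=w_kn$, and a clamped input $\tau\in\{\pm1\}^n$. The Gibbs weight is $e^{H_\tau(\sigma)}$, where
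\begin{equation}\label{eq:H}
H_\tau(\sigma)=\frac h{\sqrt n}\,\sigma^0\cdot J\tau
+\beta\sum_{k=0}^{K-1}\sqrt{\frac n{2N_kN_{k+1}}}\;\sigma^k\cdot J^{(k)}\sigma^{k+1},
\end{equation}
and all matrix entries are independent standard Gaussians. We consider two architectures. The \emph{uniform} machine has $w_k=1$ for every $k$. The \emph{balanced} machine has $w_0=w_K=\frac12$ and $w_k=1$ otherwise. Without input, the balanced machine has the pressure per spin of the Sherrington--Kirkpatrick (SK) model at inverse temperature $\beta$~\cite{BS,CIM}, so its glass phase is $\beta>1$.

The basic observable is the overlap between the responses to two inputs.

\begin{theorem}\label{thm:kernel}
Take either architecture, $\beta,h>0$ and $K\ge1$. Let $\tau\cdot\tau'/n\to\varrho\in(-1,1)$. Given the couplings, sample $\sigma$ and $\sigma'$ independently from the Gibbs measures with inputs $\tau$ and $\tau'$. As $n\to\infty$, the overlap $\sigma^k\cdot\sigma'^k/N_k$ converges in probability to a number $R_k(\varrho)$, which is odd and nondecreasing in $\varrho$.
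\end{theorem}

The \emph{memory} of layer $k$ is
\[
a_k=\lim_{\varrho\uparrow1}R_k(\varrho).
\]
It measures the part of the response that survives an arbitrarily small macroscopic change of the input. We shall see that it is also the lowest value of the Parisi profile of layer $k$. Our main result gives its order of magnitude.

\begin{theorem}\label{thm:main}
Put $\ell=\min\{h^{-1},(K/h^2)^{1/3}\}$.
\begin{enumerate}[label=(\roman*)]
\item For the balanced machine and $\beta>1$, there is $C=C(\beta)$ such that, for all $K\ge1$, $0<h\le1$ and $0\le k\le K$,
\begin{equation}\label{eq:main}
\frac1{C(k+\ell)}\le a_k\le\frac C{k+\ell}.
\end{equation}
\item Under the same assumptions, for all $0<\varrho<1$,
\[
\frac\varrho{C\ell}\Bigl(1+\frac k\ell\Bigr)^{-C}
\le R_k(\varrho)\le
\frac{C\varrho}\ell\Bigl(1+\frac k\ell\Bigr)^{-1-(1-\varrho)/C}.
\]
\item For the uniform machine, $\beta>1$ and $h>0$, there is $C=C(\beta,h)$ such that $C^{-1}\le(k+1)a_k\le C$ for all $K$ and $0\le k\le K/2$.
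\item For the balanced machine and $0<h\le1$, one has $a_k\le\beta^{2k}$ if $\beta<1$, and $a_k\le C(k+1)^{-2}$ if $\beta=1$.
\end{enumerate}
\end{theorem}

Thus the correlation length is infinite at every temperature in the glass phase, and the exponent of the memory does not depend on the temperature. The glass phase even retains more of the input than the critical point. A weak input, $1/K\le h\ll1$, leaves a memory of order $h$ in all of the first $1/h$ layers.

We use three recent theorems: the selection rule of Chen, Issa and Mourrat~\cite{CIM}, its extension to vector spins~\cite{BCHIM}, and Lopatto's description of the SK Parisi measure~\cite{Lopatto}. Each is stated where it is needed. The new step is a multiscale analysis of the splitting stability that Ref.~\cite{FCBP} proposes as a local selection criterion.

Section~\ref{sec:onesite} collects the one-site tools, and Section~\ref{sec:equations} derives the layer-wise equations and their stability. Sections~\ref{sec:approach} and~\ref{sec:lower} prove the upper and lower bounds in \eqref{eq:main}. Section~\ref{sec:further} proves parts (ii) and (iii), and part (iv) is among the checks of Section~\ref{sec:checks}. Sections~\ref{sec:relation} and~\ref{sec:discussion} discuss earlier work and the limits of the result. Theorem~\ref{thm:kernel} is proved in Appendix~\ref{app:kernel}.

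\section{The one-site functional in practice}\label{sec:onesite}

A \emph{path} is a bounded, nonnegative, nondecreasing, right-continuous function on $[0,1)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the product and norm of $L^2[0,1)$. The letters $c,C$ denote positive constants, and $f\asymp g$ means $cg\le f\le Cg$.

Let $Q$ be a path, with distribution function $\alpha(s)=|\{Q\le s\}|$. Define $\Phi$ by
\[
\partial_s\Phi+\tfrac12\bigl(\Phi_{zz}+\alpha\Phi_z^2\bigr)=0,
\qquad
\Phi(s,z)=\log2\cosh z-\tfrac s2\quad\text{for }s\ge\sup Q.
\]
Let $dZ_s=\alpha\Phi_z\,ds+dW_s$, where $Z_0=0$ and $W$ is a Brownian motion. Abbreviate $\Phi_j=\partial_z^j\Phi(s,Z_s)$ and put
\[
\Psi(Q)=\Phi(0,0),\qquad\Gamma(s)=\E\Phi_1^2,\qquad G=\Gamma^{-1}:[0,1)\to[0,\infty).
\]

Suppose that $Q$ and $s$ are bounded by a fixed $\bar s$. The derivatives $\partial_z^j\Phi$, $j\ge1$, are then bounded uniformly in $\alpha$, and $c\sech^2z\le\Phi_{zz}\le1-\Phi_z^2$~\cite{AC,JT}. The process $\Phi_1$ is a martingale, and It\^o's formula gives
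\begin{equation}\label{eq:ito}
\begin{gathered}
\Gamma'=\E\Phi_2^2,\qquad
\Gamma''=\E[\Phi_3^2-2\alpha\Phi_2^3],\\
(\E\Phi_2)'=-\alpha\Gamma',\qquad
(\E\Phi_3^2)'=\E[\Phi_4^2-6\alpha\Phi_2\Phi_3^2].
\end{gathered}
\end{equation}
The difference of two solutions satisfies a linear parabolic equation with source $\frac12(\tilde\alpha-\alpha)\Phi_z^2$. Hence the derivatives of $\Phi$ are Lipschitz in $\alpha\in L^1$. By Gronwall's lemma, so is the expectation of any polynomial in the $\Phi_j$. The same linear equation gives
\begin{equation}\label{eq:variation}
\Psi(\tilde Q)-\Psi(Q)=\frac12\int(\tilde\alpha-\alpha)\Gamma\,ds+O(\|\tilde\alpha-\alpha\|_1^2).
\end{equation}
In particular, the gradient of $\Psi$ in $Q$ is $-\frac12\Gamma\circ Q$. The functional $\Psi$ is concave in $Q$~\cite[Proposition~2.2]{CIM}. Therefore
\begin{equation}\label{eq:S}
S(\pi):=\sup_Q\bigl\{\Psi(Q)+\tfrac12\langle Q,\pi\rangle\bigr\}
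\quad\text{is attained at $Q$ when }\pi=\Gamma\circ Q.
\end{equation}
Note that $S(\pi)=\infty$ unless $\pi\le1$.

\begin{lemma}\label{lem:curv}
Let $Q\le\bar s$ and $m=\alpha\circ G$. On $[0,\Gamma(\bar s)]$ we have $1\le G'\le C$ and
\[
G''=Am-B,\qquad A\asymp1,\qquad B(p)\asymp p,\qquad|A'|+|B'|\le C.
\]
Moreover $B'\ge c$ on a fixed interval $[0,p_0]$. For two such paths at $L^1$ distance $e$, we have $|A-\tilde A|\le Ce$ and $|B-\tilde B|(p)\le Cpe$ on the common domain. All constants depend only on $\bar s$.
\end{lemma}

\begin{proof}
By \eqref{eq:ito}, the identity holds with $A=2\E\Phi_2^3/(\Gamma')^3$ and $B=\E\Phi_3^2/(\Gamma')^3$, evaluated at $s=G(p)$. The function $f=-\Phi_{zzz}$ is odd and solves
\[
\partial_sf+\tfrac12f_{zz}+\alpha\Phi_zf_z+3\alpha\Phi_{zz}f=0,
\qquad f(\bar s+1,z)=2\sech^2z\tanh z.
\]
On $z>0$ the drift lies in $[0,1]$ and the potential is nonnegative. Started from $z\in(0,1]$ at a time $s\le\bar s$, the diffusion stays positive and ends in $[1,2]$ with probability at least $cz$. The Feynman--Kac formula gives $f(s,z)\ge cz$. It follows that $\E\Phi_3^2\asymp s$ and $|\Phi_{zzzz}(0,0)|\ge c$.

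The last identity in \eqref{eq:ito} now reads $(\E\Phi_3^2)'=\Phi_{zzzz}(0,0)^2+O(s)$, so $B'\ge c$ near zero. Integrating \eqref{eq:ito} from zero shows that $\Gamma(s)$ and $\E\Phi_3^2$ change by $O(se)$ when the path is changed. The remaining claims follow.
\end{proof}

\subsection*{The reference profile}

For $\beta>1$, the zero-field SK Parisi measure has support $[0,q_*]$ with $q_*>0$. It is the sum of an atom at $q_*$ and a density in $C^\infty[0,q_*]$~\cite[Theorem~1.1]{Lopatto}. Let $\zeta$ be its distribution function and $\pi_*$ its quantile path. A star marks the objects attached to $Q_*=\beta^2\pi_*$. The self-consistency condition on the support~\cite{AC} says that $G_*(p)=\beta^2p$ on $[0,q_*]$. Thus $B_*=A_*\zeta$ on $[0,q_*)$, and Lemma~\ref{lem:curv} gives
\[
\kappa:=A_*(0)\zeta'(0)>0.
\]

\begin{lemma}\label{lem:quartic}
Let $\beta>1$ and $\cL(\pi)=S(\pi)-\frac{\beta^2}4\|\pi\|^2$. Every path $\pi\le1$ satisfies
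\[
\cL(\pi)-\cL(\pi_*)\ge c\|\pi-\pi_*\|^4.
\]
\end{lemma}

\begin{proof}
Put $b=\beta^2$, and let $\alpha$ be the distribution function of $Q=b\pi$. By \eqref{eq:S},
\[
\cL(\pi)\ge\Psi(Q)-\frac1{2b}\int_0^bs\alpha(s)\,ds+\frac b4,
\]
with equality at $\pi_*$. Up to a constant, the right side is the Parisi functional.

Let $M$ be a martingale with $|M|\le1$, and $\tilde W$ a Brownian motion of the same filtration. Let $\mathsf h(m)$ be the entropy of a spin of mean $m$. Use $M$ as a control in the stochastic representation of $\Phi$~\cite{JT}, together with $\log2\cosh z\ge\mathsf h(m)+mz$. This gives
\[
\Psi(Q)\ge\E\bigl[\mathsf h(M_b)+M_b\tilde W_b\bigr]-\frac b2+\frac12\int_0^b\alpha\,\E M_s^2\,ds.
\]
Equality holds for $Q_*$ and its own martingale $M^*=\Phi_1$.

Let $T(s)=s+\vartheta(s)$, with $\vartheta(0)=\vartheta(b)=0$ and $|\vartheta'|\le\frac12$. Take $M_s=M^*_{T(s)}$ and $d\tilde W_s=T'(s)^{-1/2}dW_{T(s)}$. The function $\gamma=\E\Phi_2$ attached to $Q_*$ has derivative $-\alpha_*\Gamma_*'$, which is of bounded variation. Since $\sqrt{T'}=\frac12(1+T')+O(\vartheta'^2)$,
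\[
\E M_b\tilde W_b=\int\gamma(T)\sqrt{T'}
=\int\gamma-\frac12\int\alpha_*\Gamma_*'\vartheta+O(\|\vartheta'\|_\infty^2).
\]
Also $\E M_s^2=\Gamma_*+\Gamma_*'\vartheta+O(\vartheta^2)$. Consequently
\[
\cL(\pi)-\cL(\pi_*)\ge\frac12\int(\alpha-\alpha_*)\Bigl(\Gamma_*-\frac sb\Bigr)
+\frac12\int(\alpha-\alpha_*)\Gamma_*'\vartheta-C\|\vartheta'\|_\infty^2.
\]
The first term is a first variation of the Parisi functional at its minimizer, so it is nonnegative. Choose $\Gamma_*'\vartheta=\varepsilon f$, where
\[
f(s)=\dist\bigl(s,\{\alpha\le\alpha_*\}\cup\{0,b\}\bigr)-\dist\bigl(s,\{\alpha\ge\alpha_*\}\cup\{0,b\}\bigr).
\]
Strictly between $Q(x)$ and $Q_*(x)$, the function $\alpha-\alpha_*$ has the sign of $Q_*(x)-Q(x)$. Hence
\[
\int(\alpha-\alpha_*)f=\int_0^1\int_{Q(x)}^{Q_*(x)}f(s)\,ds\,dx\ge\frac14\|Q-Q_*\|^2.
\]
Take $\varepsilon$ to be a small multiple of $\|Q-Q_*\|^2$.
\end{proof}

\section{Layer-wise equations and splitting stability}\label{sec:equations}

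If two configurations have layer overlaps $\bp=(p_0,\dots,p_K)$, the covariance of \eqref{eq:H} is $n\xi(\bp)$, where
\[
\xi(\bp)=\frac{\beta^2}2\sum_{k=0}^{K-1}p_kp_{k+1}+w_0h^2p_0.
\]
In our normalization, Theorem~1.1 of Ref.~\cite{CIM} states that
\begin{equation}\label{eq:hopf}
F:=\lim_{n\to\infty}\frac1n\E\log\sum_\sigma e^{H_\tau(\sigma)}
=\frac12\xi(\mathbf1)+\inf_\pi\cH(\pi),
\qquad
\cH(\pi)=\sum_kw_kS(\pi_k)-\frac12\int_0^1\xi(\pi).
\end{equation}
The infimum runs over families of paths. It is attained, by Helly's theorem and lower semicontinuity. Fix a minimizer $\pi$ and put
\[
Q_k=\frac{\beta^2}{2w_k}(\pi_{k-1}+\pi_{k+1})+h^2\mathbf1_{k=0},
\]
where only existing layers contribute. Let $\Gamma_k,G_k,m_k$ be attached to $Q_k$. From now on we write $a_k=\pi_k(0)$. Appendix~\ref{app:kernel} shows that this agrees with the definition in Section~\ref{sec:intro}.

\begin{lemma}\label{lem:stable}
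For either architecture and all $\beta,h>0$, we have $\pi_k=\Gamma_k\circ Q_k>0$. Moreover, for every $x\in[0,1)$ and $f\in\mathbb R^{K+1}$,
\begin{equation}\label{eq:stable}
\beta^2\sum_kf_kf_{k+1}\le\sum_kw_kG_k'(\pi_k(x))f_k^2.
\end{equation}
\end{lemma}

\begin{proof}
Since $S$ is convex and $\xi$ is smooth, $\pi_k$ minimizes $S-\frac12\langle Q_k,\cdot\rangle$. By \eqref{eq:S} the minimum is $\Psi(Q_k)$, so $Q_k$ attains the supremum defining $S(\pi_k)$. The direction $\pi_k-\Gamma_k\circ Q_k$ is admissible at $Q_k$, because $\Gamma_k'\le1$. The derivative in this direction is $\frac12\|\pi_k-\Gamma_k\circ Q_k\|^2$, which must therefore vanish. Positivity propagates from layer $0$.

Fix $\bp\in(0,1)^{K+1}$ and replace $Q_k$ by the constant $G_k(p_k)$ on $[x,x+\varepsilon)$. Call the result $\tilde Q_k$. Let $\tilde\Gamma_k$ be attached to its distribution, and put $\tilde\pi_k=\tilde\Gamma_k\circ\tilde Q_k$. The increasing rearrangements of the $\tilde\pi_k$ form a competitor. Their values of $S$ are given by \eqref{eq:S}, and rearrangement can only increase $\int\xi(\tilde\pi)$.

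Outside $[x,x+\varepsilon)$ we have $\tilde\pi-\pi=O(\varepsilon)$. The resulting first-order terms cancel, since $\partial_k\xi(\pi)=w_kQ_k$. Using \eqref{eq:variation}, we find that $\cH$ changes by at most
\[
\frac\varepsilon2\bigl[\mathcal U(\bp)-\mathcal U(\pi(x))\bigr]+o(\varepsilon),
\qquad
\mathcal U(\bp)=\sum_kw_k\int_0^{p_k}G_k-\xi(\bp).
\]
Thus $\pi(x)$ is an interior minimizer of $\mathcal U$. Its Hessian is nonnegative, which is \eqref{eq:stable}.
\end{proof}

In particular, $m_k$ is the distribution function of $\pi_k$.

\subsection*{Unfolding the balanced chain}

Until the end of Section~\ref{sec:lower}, the machine is balanced, $\beta>1$ and $0<h\le1$. Constants depend only on $\beta$. Extend all layer quantities to even, $2K$-periodic sequences on $\Z$. Put $h_k=h\mathbf1_{k\in2K\Z}$ and $\nabla f_k=f_{k+1}-f_k$. Then
\begin{equation}\label{eq:EL}
G_k(\pi_k)=\frac{\beta^2}2(\pi_{k-1}+\pi_{k+1})+h_k^2,\qquad k\in\Z.
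\end{equation}
Inequality \eqref{eq:stable} holds on $\Z$, with unit weights, for every finitely supported $f$. To see this, let $w_k\tilde f_k^2$ be the sum of $f_j^2$ over the copies $j$ of layer $k$. Apply \eqref{eq:stable} to $\tilde f\ge0$ and use Cauchy--Schwarz.

We label the levels of the hierarchy by their SK overlap. Fix $y_0>0$ small, with $2y_0<q_*$ and $\zeta'\asymp1$ on $[0,2y_0]$. For $y\in[0,2y_0]$ and $p\ge0$, set
\[
q_k(y)=\pi_k(\zeta(y)),\qquad u_k(y)=q_k(y)-y,
\]
\[
\mu_k(p)=|\{y:q_k(y)\le p\}|,\qquad D_k(p)=\mu_k(p)-p.
\]
Thus $q_k(0)=a_k$, and the SK profile corresponds to $u_k=0$. Let $e_k=\|Q_k-Q_*\|_1$. For $p<q_k(y)$ we have $m_k(p)=\zeta(\mu_k(p))\le Cy$. Lemma~\ref{lem:curv} gives, for such $p$,
\begin{equation}\label{eq:crude}
cp-Cy\le-G_k''(p)\le Cp.
\end{equation}
If also $p\le2y_0$, comparison with $B_*=A_*\zeta$ gives
\begin{equation}\label{eq:fine}
G_k''(p)=\kappa\bigl(1+O(p+y+e_k)\bigr)D_k(p)+O(pe_k).
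\end{equation}
Fubini's theorem yields the identities
\begin{equation}\label{eq:area}
\int_0^{q_k(y)}D_k=-\int_0^yu_k-\frac{u_k(y)^2}2,
\qquad
\int_0^{q_k(y)}D_k^2=\int_0^yu_k^2+\frac{u_k(y)^3}3.
\end{equation}

\subsection*{Localized stability and the flux identity}

Suppose that $V_k\Delta_k=\frac{\beta^2}2(\Delta_{k-1}+\Delta_{k+1})+s_k$. Insert $f=\phi\Delta$ in the stability inequality, with $\phi$ finitely supported. For every label $z$ we obtain
\begin{equation}\label{eq:picone}
\sum_k\phi_k^2\Delta_k^2\bigl[V_k-G_k'(q_k(z))\bigr]
\le\frac{\beta^2}2\sum_k\Delta_k\Delta_{k+1}(\nabla\phi_k)^2+\sum_ks_k\phi_k^2\Delta_k.
\end{equation}
By \eqref{eq:EL}, two choices are available.
\begin{enumerate}[label=(\alph*)]
\item $\Delta_k=q_k(y)$, with $V_k=G_k(\Delta_k)/\Delta_k$ and $s_k=h_k^2$.
\item $\Delta_k=q_k(y)-q_k(y')$ for $y'\le y$, with $V_k$ the mean of $G_k'$ on $[q_k(y'),q_k(y)]$ and $s_k=0$.
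\end{enumerate}

Finally, let $g>0$ solve \eqref{eq:EL}, and let $f>0$ solve it with source $\varrho h_k^2$. Put $r=f/g$ and $\mathsf J_k=g_kg_{k+1}\nabla r_k$. Cross-multiplying the two equations gives
\begin{equation}\label{eq:flux}
\frac{\beta^2}2(\mathsf J_k-\mathsf J_{k-1})
=f_kg_k\Bigl[\frac{G_k(f_k)}{f_k}-\frac{G_k(g_k)}{g_k}\Bigr]-h_k^2g_k(\varrho-r_k).
\end{equation}
We mostly use $f=q(z)$ and $g=q(y)$, with $z\le y$ and $\varrho=1$. Wherever $g_k\le Cy$, the bracket is then $O(y^2)$ by \eqref{eq:crude}.

\section{Approach to the balanced gauge}\label{sec:approach}

The local length scale and the corresponding window are
\[
d_k=\ell+\dist(k,2K\Z),\qquad\cW_k=\{j:|j-k|\le d_k/2\}.
\]
Our choice of $\ell$ ensures $\ell\ge1$ and $h^2(1+\ell/K)\asymp\ell^{-2}$. A window can contain a source only if $d_k\le2\ell$. Hence
\begin{equation}\label{eq:source}
\sum_{j\in\cW_k}h_j^2\le Cd_k^{-2},\qquad\sum_{|j|\le\ell/4}h_j^2\ge c\ell^{-2}.
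\end{equation}
A \emph{cutoff for} $\cW_k$ is a function $\phi$ that equals $1$ for $|j-k|\le d_k/4$, equals $0$ for $|j-k|\ge d_k/3$, and is linear in between.

\begin{lemma}\label{lem:global}
We have $\sum_{j\in\cW_k}(\|\pi_j-\pi_*\|^4+e_j^4)\le C/d_k$. Consequently $\sum_{j\in\cW_k}(\|\pi_j-\pi_*\|^2+e_j^2)\le C$.
\end{lemma}

\begin{proof}
Completing squares gives
\[
\cH(\pi)=\sum_{k=0}^Kw_k\cL(\pi_k)+\frac{\beta^2}8\sum_{k=0}^{K-1}\|\pi_{k+1}-\pi_k\|^2-\frac{h^2}4\int_0^1\pi_0.
\]
Let $E_k=\sum_{j=k}^Kw_j(\cL(\pi_j)-\cL(\pi_*))$. Replacing all paths by $\pi_*$ shows that $E_0\le h^2$. Replacing only those with $j>k$ shows that $E_{k+1}\le C\|\pi_k-\pi_*\|^2$. By Lemma~\ref{lem:quartic}, $E_k-E_{k+1}\ge cE_{k+1}^2$. Therefore
\[
\sum_{j=k}^K\|\pi_j-\pi_*\|^4\le CE_k\le\frac C{k+h^{-2}}.
\]
This bounds the sum over $\cW_k$, enlarged by one layer on each side, when $d_k\ge10\ell$. For smaller $d_k$, the sum is at most $Ch^2(1+\ell/K)\le C/d_k$. To finish, use $e_j\le\beta^2(\|\pi_{j-1}-\pi_*\|+\|\pi_{j+1}-\pi_*\|)+h_j^2$ and \eqref{eq:source}.
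\end{proof}

This estimate is much too coarse to resolve overlaps of order $1/d_k$. Stability improves it near the bottom of the hierarchy.

\begin{proposition}\label{prop:flat}
If $y_0$ is small enough, there is $L=L(\beta)$ such that
\begin{equation}\label{eq:flat}
|u_k(y)|\le10^{-3}y\qquad\text{for }L/d_k\le y\le y_0.
\end{equation}
For $2L/d_k\le y\le y_0$, we also have
\begin{gather}
\sum_{|j-k|\le d_k/4}\int_0^yu_j^2\le C\bigl(y^{5/2}+y/d_k\bigr),\label{eq:L2}\\
\Bigl|\frac{q_{j+1}(z)}{q_{j+1}(y)}-\frac{q_j(z)}{q_j(y)}\Bigr|\le Cy
\qquad\text{for }z\le y,\ |j-k|\le d_k/4.\label{eq:lip}
\end{gather}
\end{proposition}

\begin{proof}
Write $d=d_k$. In Steps 1 and 2 we assume that $|u_j(y)|\le10^{-3}y$ for all $j\in\cW_k$ and $y\in[y_1,y_0]$, where $L/d\le y_1\le y_0$. We deduce \eqref{eq:L2} and \eqref{eq:lip} on $[y_1,y_0]$, with constants independent of the large parameter $L$.

\emph{Step 1: the square deviation.} Fix $j$ and $y$, drop the index $j$, and write $q=q(y)$, $u=u(y)$. Fubini's theorem gives
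\begin{equation}\label{eq:avg}
\frac{G(q)}q-\frac1y\int_0^yG'(q(z))\,dz=\frac1y\int_0^qG''(p)\Bigl(D(p)+\frac{pu}q\Bigr)dp.
\end{equation}
For small $y_0$ and large $L$, Lemma~\ref{lem:global} makes the relative error in \eqref{eq:fine} smaller than $10^{-3}$. The function $pu/q$ has squared norm $qu^2/3$ on $[0,q]$. By Young's inequality, the last integral in \eqref{eq:avg} is at least
\[
\kappa\Bigl(0.49\int_0^qD^2-0.51\,\frac{qu^2}3\Bigr)-Ce^2y^3.
\]
Now average \eqref{eq:picone}(a) over $z\in[0,y]$, with a cutoff for $\cW_k$. By \eqref{eq:source}, the right side is at most $Cy^2/d$. Put $\cE(y)=\sum_j\phi_j^2\int_0^yu_j^2$. Using \eqref{eq:area}, the assumed bound on $u_j(y)$ and Lemma~\ref{lem:global}, we obtain
\[
\cE(y)\le\frac25\,y\,\cE'(y)+C\bigl(y^3+y/d\bigr)
\]
for almost every $y\in[y_1,y_0]$. Hence $(y^{-5/2}\cE)'\ge-C(y^{-1/2}+y^{-5/2}/d)$. Lemma~\ref{lem:global} also gives $\cE(y_0)\le C$. Integration from $y$ to $y_0$ proves \eqref{eq:L2}.

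\emph{Step 2: slow variation of ratios.} Apply \eqref{eq:flux} to $r=q(z)/q(y)\in[0,1]$, on a block of $\lceil1/y\rceil$ consecutive edges of $\cW_k$. Some edge of the block has $|\nabla r|\le Cy$, unless $\nabla r$ changes sign. By \eqref{eq:source}, the flux varies across the block by at most $Cy^3+Cy/d^2\le Cy^3$. In either case $|\mathsf J|\le Cy^3$ on the whole block. This proves \eqref{eq:lip}.

\emph{Step 3: induction on scales.} Since $q_j$ is nondecreasing,
\begin{equation}\label{eq:mono}
\min\{|u_j(z)|,y/2\}^3\le3\int_0^{2y}u_j^2\qquad\text{for }z\in[y/2,y].
\end{equation}
Choose $y_*\le y_0/2$ small, and then $L$ large. We prove \eqref{eq:flat} for all layers and all labels $\ge2^{-i}y_*$, by induction on $i$. For $i=0$, it holds even with the constant $10^{-4}$, by \eqref{eq:mono} and Lemma~\ref{lem:global}.

Consider a label in $[2^{-i-1}y_*,2^{-i}y_*]$ that is at least $L/d$. Since $d_j\ge d/2$ on $\cW_k$, the induction hypothesis allows Steps 1 and 2 with $y_1=2^{-i+1}y_*$. Fix $y\in\{y_*,y_*/2,\dots,2^{-i}y_*\}$ and put
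\[
\eta=\bigl(y^{1/2}+1/(yd)\bigr)^{1/4}.
\]
By \eqref{eq:L2}, some layer $j$ with $|j-k|\le\eta/y$ has $\int_0^{2y}u_j^2\le C\eta^3y^3$. By \eqref{eq:mono}, $|u_j|\le C\eta y$ on $[y/2,y]$. Then \eqref{eq:lip} gives
\[
\frac{q_k(z)}{q_k(2y)}=\frac z{q_j(2y)}+O(\eta)\qquad\text{for }z\in[y/2,y].
\]
So $\log(q_k(z)/z)$ oscillates by at most $C\eta$ on $[y/2,y]$. Summed over these dyadic labels, the oscillations are at most $C(y_*^{1/8}+L^{-1/4})\le10^{-4}$. Together with the bound at $y_*$, this closes the induction.
\end{proof}

By monotonicity in the label, \eqref{eq:flat} implies
\begin{equation}\label{eq:upper}
q_k(y)\le C(y+1/d_k),\qquad0\le y\le y_0.
\end{equation}
At $y=0$, this is the upper bound in \eqref{eq:main}.

\begin{lemma}\label{lem:harnack}
We have $a_0\ge c/\ell$, and $a_j\asymp a_k$ whenever $|j-k|\le1+d_k/4$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:EL} and $G_k'\le C$ give $a_{k\pm1}\ge ca_k$ and $a_0\ge ch^2\ge c\ell^{-3}$. We may therefore assume that $d=d_k$ is large. Put $g=q(2L/d)$, so that $g\asymp1/d$ on $\cW_k$, and $r=a/g$. Multiply \eqref{eq:flux} by $d^2\phi^2/r$, with a cutoff for $\cW_k$, and sum by parts. The identity
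\[
\nabla r_j\,\nabla(\phi^2/r)_j=(\nabla\phi_j)^2-r_jr_{j+1}\bigl(\nabla(\phi/r)_j\bigr)^2
\]
and the first bound in \eqref{eq:source} give
\[
\sum\frac{(\nabla r_j)^2}{r_jr_{j+1}}+d\sum\frac{h_j^2}{r_j}\le\frac Cd.
\]
The sums run over the edges and sites where $\phi=1$. Each term of the first sum is at least $(\nabla\log r_j)^2$, so $\log r$ has bounded oscillation there. For $k=0$, the second sum and \eqref{eq:source} then give $r_0\ge c$.
\end{proof}

\section{The sharp lower bound}\label{sec:lower}

Lemma~\ref{lem:harnack} already bounds the memory below by some power of the depth. To reach the exponent one, we show that a memory much smaller than $1/k$ almost stops decreasing. Call a power of two $d$ a \emph{decay scale} if $a_{2d}\le\frac34a_d$.

\begin{proposition}\label{prop:count}
There is $C_0=C_0(\beta)$ with the following property. Fix a power of two $\Lambda\ge2$. Consider a sequence of balanced machines and of powers of two $1/\delta$ such that
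\[
\delta\ell\to0,\qquad\delta K\to\infty,\qquad a_{1/\delta}/\delta\to0.
\]
Then, eventually, the interval $[1/(\Lambda\delta),1/\delta]$ contains at most $C_0$ decay scales.
\end{proposition}

\begin{proof}[Proof of the lower bound in \eqref{eq:main}]
Put $\theta(d)=da_d$. At a decay scale, $\theta(2d)\ge c\,\theta(d)$ by Lemma~\ref{lem:harnack}. At any other scale, $\theta(2d)\ge\frac32\theta(d)$. Choose $\Lambda$ large in terms of $C_0$. Proposition~\ref{prop:count} then provides $\varepsilon\in(0,1/\Lambda)$ such that
\[
\ell/\varepsilon\le d\le\varepsilon K,\quad\theta(d)\le\varepsilon
\qquad\Longrightarrow\qquad\theta(d)>\theta(d/\Lambda).
\]
A minimizer of $\theta$ among the powers of two in $[\ell,\varepsilon K]$ must therefore satisfy $\theta>\varepsilon$ or $d<\ell/\varepsilon$. In the second case $\theta\ge c$, by Lemma~\ref{lem:harnack}. Every layer $k\le K$ is reached from one of these scales, or from layer $0$, by a bounded number of applications of that lemma.
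\end{proof}

The rest of the section proves Proposition~\ref{prop:count}. Put
\[
Y=\Lambda\delta,\qquad T=\Lambda^3/\delta.
\]
Constants will not depend on $\Lambda$, although the $o(\cdot)$ terms may. For $1/Y\le k\le2T$, equations \eqref{eq:fine} and \eqref{eq:upper} and Lemmas~\ref{lem:global} and~\ref{lem:harnack} give
\begin{equation}\label{eq:regime}
a_k=o(\delta),\qquad q_k(4Y)\le CY,\qquad G_k''=\kappa D_k+o(\delta)\ \text{ on }[0,q_k(4Y)).
\end{equation}
Choose a smooth $\psi\ge0$ supported in $[\frac12,2]$, with $\sum_{i\in\Z}\psi(2^{-i}t)^2=1$ for $t>0$. Let $\phi_k=1$ for $|k|\le T$, and $\phi_k=\psi(|k|/T)$ otherwise. We write $\sum'$ for a sum over $k\ge L/Y$.

\subsection*{Two preliminary bounds}

Let $y\in\{\delta,2Y\}$. Use \eqref{eq:picone}(b) with $y'=0$ and $z=y$. By \eqref{eq:crude},
\[
\Delta_k^2\bigl[V_k-G_k'(q_k(y))\bigr]
=-\Delta_k\int_{a_k}^{q_k(y)}(p-a_k)G_k''(p)\,dp
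\ge c\Delta_k^3q_k(y)-Cy^4.
\]
Take a linear cutoff equal to $1$ for $|k|\le1/y$ and to $0$ for $|k|\ge2/y$. Where it varies, $\Delta_k\le Cy$ by \eqref{eq:upper}. This proves the first bound:
\begin{equation}\label{eq:P1}
\sum_{0\le k\le1/y}\bigl(q_k(y)-a_k\bigr)^3q_k(y)\le Cy^3.
\end{equation}

The second bound concerns $U_k(z)=\int_0^zu_k$. We claim that
\begin{equation}\label{eq:P2}
\sup_{z\le y}\Bigl|{\sum}'\phi_k^2U_k(z)\Bigr|\le Cy.
\end{equation}
Consider first one dyadic block, with weight $\psi_k=\psi(k/d)$ and $8L/y\le d\le T$. Since $y^{3/2}d\to0$, \eqref{eq:L2} gives $\sum\psi_k^2\int_0^{2y}u_k^2\le Cy/d$. We can thus choose $\bar y\in[y,2y]$ such that
\[
\sum\psi_k^2\omega_k\le\frac Cd,\qquad\omega_k:=u_k(\bar y)^2+\frac1{\bar y}\int_0^{\bar y}u_k^2.
\]
Let $\bar U_k$ be the mean of $U_k$ on $[0,\bar y]$, and take choice (a) at the label $\bar y$. For $z\le\bar y$, equations \eqref{eq:avg}, \eqref{eq:area} and \eqref{eq:regime} give
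\[
V_k-G_k'(q_k(z))\ge\kappa\bigl(U_k(z)-\bar U_k\bigr)-C\omega_k-o(\delta^2).
\]
Also $q_k(\bar y)^2/\bar y^2=1+O(\sqrt{\omega_k}/\bar y)$ and $|U_k|\le\bar y\sqrt{\omega_k}$. Hence \eqref{eq:picone} implies
\[
f(z):=\sum\psi_k^2\bigl(U_k(z)-\bar U_k\bigr)\le C/d\qquad\text{on }[0,\bar y].
\]
The function $f$ has mean zero, so $\|f\|_1\le Cy/d$. By Cauchy--Schwarz, $\|f'\|_2^2\le Cy$. The interpolation inequality $\|f\|_\infty^3\le C\|f'\|_2^2\|f\|_1$ yields
\[
\Bigl|\sum\psi_k^2U_k(z)\Bigr|=|f(z)-f(0)|\le Cy(yd)^{-1/3}.
\]
These bounds sum to $Cy$ over the blocks. The remaining part of \eqref{eq:P2} involves only layers $k\le C/y$, and $|U_k|\le y(y+q_k(y))$. It is at most $Cy$, by \eqref{eq:P1}, H\"older's inequality, \eqref{eq:upper} and $a_k=o(\delta)$. This proves \eqref{eq:P2}.

\subsection*{Stability at both ends of an interval of labels}

Add \eqref{eq:picone}(b) for $z=y'$ and for $z=y$. The summand on the left becomes $\phi_k^2\cT_k$, where
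\[
\cT_k=\Delta_k^2\bigl[2V_k-G_k'(q_k(y'))-G_k'(q_k(y))\bigr]
=-2\iint(p'-p)\bigl(G_k''(p')-G_k''(p)\bigr)\,dp\,dp'.
\]
The integral is over $q_k(y')<p<p'<q_k(y)$. There is no source term, so no cutoff is needed near the input.

Let $\chi$ decrease smoothly from $1$ on $[0,Y]$ to $0$ on $[2Y,\infty)$, with $|\chi''|\le CY^{-2}$. We integrate over the nonempty label intervals $[y',y]=[s,s+\delta]\cap[0,s']$, with the measure $-\chi'(s')\,ds\,ds'$. Its total mass is at most $3Y$. Denote the integral of $\cT_k$ by $\overline\cT_k$. By \eqref{eq:regime},
\begin{equation}\label{eq:Tsum}
\sum_k\phi_k^2\,\overline\cT_k\le CY^3/T=C\delta^4.
\end{equation}

We first discard the layers $|k|<L/Y$. If $q_k(2Y)\le p_0$, Lemma~\ref{lem:curv} gives $G_k''(p')-G_k''(p)\le C\delta-c(p'-p)$ in the integral. Thus $\cT_k\ge c\Delta_k^4-C\delta\Delta_k^3\ge-C\delta^4$. By \eqref{eq:upper}, only boundedly many of these layers have $q_k(2Y)>p_0$. For them, \eqref{eq:P1} gives $\Delta_k\le CY$, so $|\overline\cT_k|\le CY^5=o(\delta^4)$. The discarded layers therefore contribute at least $-C\delta^4$ to \eqref{eq:Tsum}.

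For the other layers, write
\[
v=p'-p,\qquad t=\mu_k(p+v)-\mu_k(p),\qquad\text{so that }v-t=D_k(p)-D_k(p+v).
\]
A pair $a_k<p<p'$ receives the weight $(\delta-t)_+\chi(\mu_k(p'))$. By \eqref{eq:regime}, $\overline\cT_k=2\kappa\cI_k+o(\delta^5)$, where
\[
\cI_k=\int_0^\infty\!\!\int_0^\infty(\delta-t)_+\,\chi(\mu_k(p+v))\,v(v-t)\,dp\,dv.
\]
There are $O(T)$ such layers. Hence
\begin{equation}\label{eq:Isum}
{\sum}'\phi_k^2\cI_k\le C\delta^4.
\end{equation}

\subsection*{A positive decomposition}

We bound $\cI_k$ below by a nonnegative term plus a term linear in $u_k$. This step does not need $u_k$ to be small. We drop the index $k$.

First, $(v-t)[(\delta-t)_+-(\delta-v)_+]\ge0$. So replacing $(\delta-t)_+$ by $(\delta-v)_+$ in $\cI$ leaves a nonnegative remainder. Second, the function $X(y)=\int_0^y\chi$ is concave, and therefore
\[
\chi(\mu(p+v))\,(v-t)\ge X(\mu(p)+v)-X(\mu(p+v)).
\]
By Fubini's theorem, the integral of the right side over $p\ge0$ is
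\[
\int_0^\infty q(y)\bigl[\chi(y)-\chi(y+v)\bigr]dy-\int_0^\infty\chi(y)\min\{q(y),v\}\,dy.
\]
This vanishes when $q(y)=y$. Moreover,
\[
\min\{y,v\}-\min\{q(y),v\}\ge-u(y)\mathbf1_{y<v}+(v-q(y))_+\mathbf1_{y>v}.
\]
Combining these facts and integrating by parts in $y$, we get
\begin{equation}\label{eq:decomp}
\cI\ge\cN+\int_0^\delta v(\delta-v)\Bigl\{\int_0^\infty U(y)\bigl[\chi'(y+v)-\chi'(y)\bigr]dy-U(v)\Bigr\}dv,
\end{equation}
where
\begin{align*}
\cN={}&\int_0^\delta v\int_0^\infty\chi(\mu(p+v))\,(v-t)\bigl[(\delta-t)_+-(\delta-v)\bigr]dp\,dv\\
&+\int_0^\delta v(\delta-v)\int_v^\infty\chi(y)\,(v-q(y))_+\,dy\,dv.
\end{align*}
Both integrands in $\cN$ are nonnegative. By \eqref{eq:P2}, the braces in \eqref{eq:decomp} sum to $O(\delta)$ against the weights $\phi_k^2$. With \eqref{eq:Isum}, we conclude that
\begin{equation}\label{eq:Nsum}
{\sum}'\phi_k^2\cN_k\le C\delta^4.
\end{equation}

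The quantity $\cN_k$ detects deviations from the SK profile. For $k\ge L/Y$ and $10^4\delta\le y\le Y/2$, we claim that
\begin{equation}\label{eq:detect}
|u_k(y)|\ge y/200\qquad\Longrightarrow\qquad\cN_k\ge c\delta^4y.
\end{equation}
If $\mu(\delta/2)>y/1000$, then $q\le\delta/2$ on $[0,y/1000]$, and the second term of $\cN$ proves the claim.

Otherwise $|D|\le y/1000$ on $[0,\delta/2]$. Fix $v\in[\delta/4,\delta/2]$. Put $\bar p=(1\pm\frac1{400})y$, with the sign of $u(y)$. By monotonicity of $q$, $|D|\ge y/400-\delta$ on $[\bar p,\bar p+v]$. Hence
\[
\int_0^{\bar p}|v-t|\,dp\ge\Bigl|\int_0^vD-\int_{\bar p}^{\bar p+v}D\Bigr|\ge\frac{vy}{1000}.
\]
On this range $\chi(\mu(p+v))=1$, since $q(Y)\ge0.999Y$ by \eqref{eq:flat}. With $\eta=10^{-4}$,
\[
(v-t)\bigl[(\delta-t)_+-(\delta-v)\bigr]\ge\eta\delta\bigl(|v-t|-\eta\delta\bigr).
\]
Integrating in $p$ and $v$ proves \eqref{eq:detect}.

\subsection*{Each decay scale contributes a fixed amount}

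Let $d\in[1/Y,1/\delta]$ be a decay scale. Put $y=\eta_1/d$, where $\eta_1$ is a small constant. We first show that $|u_k(y)|>y/100$ for some $k\in[d,11d]$.

Suppose not, and apply \eqref{eq:flux} to $r=a/q(y)$. By Lemma~\ref{lem:harnack}, $r\le Cr_d$ on $[d,11d]$. So $\mathsf J/y^2$ varies there by at most $C\eta_1^2r_d/d$. Since $r_{2d}\le0.77r_d$, some edge has $\nabla r\le-0.23r_d/d$. For small $\eta_1$, it follows that $\nabla r\le-0.2r_d/d$ on the whole interval. Then $r_{11d}<0$, a contradiction.

The deviation persists near $k$. By \eqref{eq:flat} and \eqref{eq:lip} at the label $4L/d$, there is a constant $\eta_2\in(0,\frac12)$ such that $|u_j(y)|\ge y/200$ for all $|j-k|\le\eta_2d$. If $C/Y\le d\le1/(C\delta)$, we can use \eqref{eq:detect} and find
\[
\sum_{d/2\le j\le12d}\cN_j\ge c\delta^4.
\]
These ranges of layers have bounded overlap, and $\phi=1$ on them. By \eqref{eq:Nsum}, the number of such decay scales is bounded independently of $\Lambda$. So is the number of other powers of two in $[1/Y,1/\delta]$. This proves Proposition~\ref{prop:count} and Theorem~\ref{thm:main}(i).\qed

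\section{Fixed input overlap and layers of equal width}\label{sec:further}

\subsection*{Proof of Theorem~\ref{thm:main}(ii)}

Appendix~\ref{app:kernel} shows that $R_k=R_k(\varrho)$ solves \eqref{eq:EL} with source $\varrho h_k^2$, and that $r_k=R_k/a_k\in(0,\varrho]$. On $[0,a_k)$ we have $m_k=0$, so $-G_k''(p)\asymp p$ by Lemma~\ref{lem:curv}. The first term on the right of \eqref{eq:flux} is therefore of order $a_k^4r_k(1-r_k)$. Summing up to the reflecting end $K$ gives, for $0\le k<K$,
\[
a_ka_{k+1}(r_k-r_{k+1})\asymp\sum_{j=k+1}^Ka_j^4r_j(1-r_j),
\qquad
h^2a_0(\varrho-r_0)\asymp\sum_{j=0}^Ka_j^4r_j(1-r_j).
\]
In particular, $r_k$ decreases. By part (i), $\sum_ja_j^4\asymp h^2a_0$, so $r_0\asymp\varrho$. Also $r_k-r_{k+1}\le Cr_{k+1}/(k+\ell)$, which gives the lower bound.

For $\ell\le k\le K/4$, sum the increments between $k$ and $2k$, keeping only the terms $2k<j\le4k$. This gives $r_k-r_{4k}\ge c(1-\varrho)r_{4k}$. Iteration gives the upper bound.\qed

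\subsection*{Proof of Theorem~\ref{thm:main}(iii)}

For the uniform machine we do not unfold the chain. Equations \eqref{eq:EL} and \eqref{eq:picone} hold on $\{0,\dots,K\}$, with zero values outside. Put $\ell=1$ and $d_k=1+\min\{k,K-k\}$, and let constants depend on $h$.

The formula for $\cH$ in Lemma~\ref{lem:global} changes only by terms involving $\pi_0$ and $\pi_K$. Let $E_k$ be the sum of $\cL(\pi_j)-\cL(\pi_*)$ over $k\le j\le K-k$. Replacing the paths strictly between $k$ and $K-k$ by $\pi_*$ gives
\[
E_{k+1}\le C\bigl(\|\pi_k-\pi_*\|^2+\|\pi_{K-k}-\pi_*\|^2\bigr).
\]
As before, $E_k\le C/k$ for $1\le k\le K/2$. Thus Lemma~\ref{lem:global} holds for large $d_k$.

Proposition~\ref{prop:flat} and the comparison in Lemma~\ref{lem:harnack} use only windows with large $d_k$, which now avoid both ends. The bound $a_0\ge ch^2$ is immediate. Section~\ref{sec:lower} uses only layers $k\le CT=o(K)$, and \eqref{eq:picone}(b) still needs no cutoff at layer $0$. Its proof applies with all sums restricted to $k\ge0$. This gives $a_k\asymp1/d_k$ for $k\le K/2$.\qed

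\section{Checks}\label{sec:checks}

\subsection*{Paramagnetic and critical chains}

Here we prove Theorem~\ref{thm:main}(iv). Let $\beta\le1$, and take a layer where $\pi_k(1^-)-\pi_k(0)$ is largest. Since $\Gamma_k'<1$ on $(0,\infty)$, the equation $\pi_k=\Gamma_k\circ Q_k$ forces this difference to vanish. All profiles are therefore constant, and $a_k=\E\tanh^2(W_{Q_k})\le Q_k-cQ_k^2$.

It follows that $\max_{k<j\le K}a_j\le\beta^2\max_{k\le j\le K}a_j$, and so $a_k\le\beta^{2k}$. At $\beta=1$, we have $a_{k-1}-2a_k+a_{k+1}\ge ca_k^2$ for $0<k<2K$. For large $C$, the sequence $C[(k+1)^{-2}+(2K+1-k)^{-2}]$ satisfies the reverse inequality and exceeds $1$ at both ends. By the maximum principle, it dominates $a_k$.\qed

\subsection*{Short chains and the replica-symmetric reduction}

If $hK\le1$, formula \eqref{eq:main} gives $a_k\asymp(h^2/K)^{1/3}$ in every layer. Here $h^2/K$ is of the order of the mean field variance per spin. This agrees with the Parisi prediction that the smallest SK overlap grows like the power $2/3$ of a weak field~\cite[Eq.~(9)]{FPV}. For constant profiles, $1/G_k'(\pi_k)=\E\sech^4(W_{Q_k})$, and \eqref{eq:stable} reduces to the spectral-radius condition of Ref.~\cite{FCBP}, with Gaussian input field.

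\section{Relation with other full-RSB results}\label{sec:relation}

Replica calculations predict that full replica symmetry breaking is marginally stable and has massless modes~\cite{DK}. Franz, Parisi and Virasoro~\cite{FPV} predicted a related power law for the cost of an overlap interface. Theorem~\ref{thm:main} is a rigorous form of this softness in a spatially extended model, for a different observable. We know of no earlier bound on the decay of the memory with depth in the glass phase. The formulas of Refs.~\cite{CIM,BM,BCHIM} identify the pressure at fixed depth, and Ref.~\cite{ACM} treats annealed and replica-symmetric regimes.

Several ingredients have precedents. Gaps in the SK Parisi measure are excluded in Refs.~\cite{Zhou,Lopatto} by combining stability at both ends of a gap with the shape of $\Gamma'$. Our $\cT_k$ is a spatial version of that test. Testing stability against a solution times a cutoff is standard for semilinear elliptic equations~\cite{Farina}. Lemma~\ref{lem:quartic} combines the martingale viewpoint of Ref.~\cite{Mourrat} with a comparison of Wasserstein and Zolotarev distances of the kind proved by Rio~\cite{Rio}. The two-replica trial paths in the appendix go back to Talagrand~\cite{Talagrand}, and their use to identify a cross overlap follows W.-K.~Chen's work on chaos~\cite{Chen}.

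\section{Discussion}\label{sec:discussion}

The exponent one reflects a relation between depth and position in the hierarchy. Level $y$ responds over about $1/y$ layers. At depth $k$, the levels $y\gg1/k$ have relaxed to the SK profile, which gives the upper bound. Further decay of the memory requires a distortion of the levels $y\asymp1/k$. Proposition~\ref{prop:count} shows that a memory much smaller than $1/k$ cannot sustain such distortions.

The results concern random couplings without biases, and the widths tend to infinity before the depth. We do not prove that $ka_k$ converges. At fixed $\varrho\in(0,1)$, Theorem~\ref{thm:main}(ii) shows that the decay in the balanced machine is polynomial and strictly faster than $1/k$, but it does not identify the exponent.

\appendix

\section{The overlap of the responses to two inputs}\label{app:kernel}

This appendix proves Theorem~\ref{thm:kernel}, for either architecture and all $\beta,h>0$. It uses only the general facts of Section~\ref{sec:onesite} and Lemma~\ref{lem:stable}. Extend $\Gamma_k$ as an odd function. We show that $(R_k(\varrho))_k$ is the unique solution of
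\begin{equation}\label{eq:fixed}
p_k=\Gamma_k\Bigl(\frac{\beta^2}{2w_k}(p_{k-1}+p_{k+1})+\varrho h^2\mathbf1_{k=0}\Bigr),
\qquad|p_k|\le a_k=\pi_k(0).
\end{equation}

\subsection*{The fixed point}

By Lemma~\ref{lem:curv}, $G_k$ is strictly concave on $[0,a_k]$. For two solutions, $f_k=|p_k-\tilde p_k|$ thus satisfies $w_kG_k'(a_k)f_k\le\frac{\beta^2}2(f_{k-1}+f_{k+1})$, strictly wherever $f_k>0$. By \eqref{eq:stable}, $f=0$.

For $\varrho\in(0,1]$, zero is a subsolution and $\varrho a$ is a supersolution. Monotone iteration gives a solution with $0<p_k\le\varrho a_k$, nondecreasing in $\varrho$. By uniqueness it is odd and continuous in $\varrho$, and it equals $a$ at $\varrho=1$. So the two definitions of $a_k$ agree.

\subsection*{The two-replica formula}

We now give every path a terminal value at $x=1$, and put
\[
[f,g]=f(1)\cdot g(1)-\langle f,g\rangle,\qquad
I_p=\begin{pmatrix}1&p\\p&1\end{pmatrix}.
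\]
Matrices are paired entrywise. Scalar overlap paths end at $1$, and the matrix overlap paths $\Pi$ below end at $I_p$.

Let $\bQ$ be a bounded increasing path of positive semidefinite $2\times2$ matrices. Let $\widehat\Psi(\bQ,\lambda)$ be the value of the Parisi recursion with terminal function $\log\sum_{\epsilon\in\{\pm1\}^2}e^{z\cdot\epsilon+\lambda\epsilon_1\epsilon_2}$. In this recursion, the Gaussian increment of covariance $d\bQ(x)$ is averaged with exponent $x$. Define
\[
\Psi_p(\bQ)=\inf_\lambda\{\widehat\Psi(\bQ,\lambda)-\lambda p\}-\tfrac12\bQ(1)\cdot I_p,
\qquad
S_p(\Pi)=\sup_\bQ\{\Psi_p(\bQ)+\tfrac12\langle\bQ,\Pi\rangle\}.
\]
The functional $\Psi_p$ does not depend on the choice of $\bQ(1)\ge\bQ(1^-)$.

We use the following consequences of Theorems~1.1 and~2.4 of Ref.~\cite{BCHIM}. The functional $\Psi_p$ is concave, and $\Psi_p(\bQ)=\inf_\Pi\{S_p(\Pi)-\frac12\langle\bQ,\Pi\rangle\}$. Let $Z_n(\bp_n)$ be the sum of $e^{H_\tau(\sigma)+H_{\tau'}(\sigma')}$ over pairs with layer overlaps $\bp_n$. If $\bp_n\to\bp$, then $\limsup n^{-1}\E\log Z_n(\bp_n)\le F_2(\bp)$, where
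\begin{equation}\label{eq:hopf2}
F_2(\bp)=\inf_\Pi\Bigl\{\sum_kw_kS_{p_k}(\Pi_k)+\frac{\beta^2}4\sum_k[\Pi_k,\Pi_{k+1}]+\frac{w_0h^2}2[I_\varrho,\Pi_0]\Bigr\}.
\end{equation}
The cited formula also fixes the magnetizations. Setting their multipliers to zero gives this upper bound, and there are only polynomially many magnetizations to sum over.

It suffices to prove that $F_2(\bp)\ge2F$ implies \eqref{eq:fixed}. Indeed, compactness and Gaussian concentration then show that overlaps outside any neighborhood of the solution have exponentially small probability.

\subsection*{Branching paths}

Let $f$ be a scalar path with distribution function $m_f$, and let $|t|\le f(1)$. Define
\[
f^{[t]}(x)=I_{\sgn t}\int_0^{|t|}\mathbf1_{m_f(r)/2\le x}\,dr+I_0\int_{|t|}^{f(1)}\mathbf1_{m_f(r)\le x}\,dr.
\]
Since $[\mathbf1_{x\ge u},\mathbf1_{x\ge u'}]=\max\{u,u'\}$, comparison of the integrands gives
\begin{equation}\label{eq:edge}
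[f^{[t]},g^{[t']}]\le2[f,g].
\end{equation}
Equality requires $m_g(r')\le m_f(r)$ for almost all $r'<|t'|$ and $|t|<r<f(1)$. Equality does hold for $f=Q$, $g=\Gamma\circ Q$ and $t'=\Gamma(t)$.

Under $Q^{[t]}$, the two fields agree up to sign until variance $|t|$, with halved exponents, and are independent afterwards. Therefore
\begin{equation}\label{eq:branch}
\widehat\Psi(Q^{[t]},0)=2\Psi(Q)+Q(1),\qquad\partial_\lambda\widehat\Psi(Q^{[t]},0)=\Gamma(t).
\end{equation}
At fixed terminal value, the gradient of $\widehat\Psi$ in the path is $-\frac12$ times the second moment matrix of the two magnetizations~\cite{CM}. At $(Q^{[t]},0)$ this matrix is $\pi^{[p]}$, where $\pi=\Gamma\circ Q$ and $p=\Gamma(t)$.

The concave functional $\Psi_p$ lies below its $\lambda=0$ version and touches it at $Q^{[t]}$. So $Q^{[t]}$ attains the supremum in $S_p(\pi^{[p]})$, and $S_p(\pi^{[p]})=2S(\pi)$. For $|p|=1$, lower semicontinuity gives the inequality $S_p(\pi^{[p]})\le2S(\pi)$.

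\subsection*{The equality case}

Suppose that $F_2(\bp)\ge2F$, and take $\Pi_k=\pi_k^{[p_k]}$ in \eqref{eq:hopf2}. Note that $I_\varrho=f^{[\varrho]}$ for the constant path $f=1$. By \eqref{eq:edge} and \eqref{eq:hopf}, the trial value is at most $2F$. Hence $\Pi$ is a minimizer, and every inequality just used is an equality. Equality in the input term gives $|p_0|\le a_0$, because $|\varrho|<1$.

Put
\[
\bQ_k=\frac{\beta^2}{2w_k}(\Pi_{k-1}+\Pi_{k+1})+h^2I_\varrho\mathbf1_{k=0}.
\]
As in Lemma~\ref{lem:stable}, $\Pi_k$ minimizes $S_{p_k}-\frac12\langle\bQ_k,\cdot\rangle$, and the minimum is $\Psi_{p_k}(\bQ_k)$. Since $[\bQ_k,\Pi_k]=2[Q_k,\pi_k]$, we obtain
\begin{equation}\label{eq:touch}
\inf_\lambda\{\widehat\Psi(\bQ_k,\lambda)-\lambda p_k\}=2S(\pi_k)+[Q_k,\pi_k]=2\Psi(Q_k)+Q_k(1).
\end{equation}
If $\bQ_k=Q_k^{[t]}$ for some $t$, then \eqref{eq:branch} shows that $\lambda=0$ is optimal, and so $p_k=\Gamma_k(t)$. When $|p_j|\le a_j$ for all $j$, every $\bQ_k$ has this form, and \eqref{eq:fixed} follows.

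It remains to exclude a first layer $k+1$ with $|p_{k+1}|>a_{k+1}$. Let $x_0=m_k(a_k)$. Equality in \eqref{eq:edge} gives $0<m_{k+1}\le x_0$ on $(a_{k+1},|p_{k+1}|)$. The path $\pi_k=\Gamma_k\circ Q_k$ is constant on $[0,x_0)$, and hence so is $\pi_{k+1}$. Thus $m_{k+1}=x_0$ on that interval.

It follows that $\bQ_k$ has three successive parts. The first is a pair of root fields $(z_1,z_2)$, each of variance $Q_k(0)$. The second is an increment $bI_{\pm1}$ with exponent $x_0/2$, for some $b>0$. The third consists of independent increments that follow $Q_k$. Write $\varphi=\Phi(Q_k(0)+b,\cdot)$ for the solution attached to $Q_k$, and let $\E'$ average over a Gaussian $g$ of variance $b$. By Cauchy--Schwarz,
\[
\widehat\Psi(\bQ_k,0)-Q_k(1)
=\frac2{x_0}\,\E\log\E'e^{\frac{x_0}2[\varphi(z_1+g)+\varphi(z_2\pm g)]}\le2\Psi(Q_k).
\]
By \eqref{eq:touch}, equality holds. Since $\varphi$ is even and strictly convex, this forces $z_2=\pm z_1$ almost surely, with the same sign. Then $\bQ_k=Q_k^{[t]}$ with $|t|=Q_k(0)+b$. It follows that $|p_k|=\Gamma_k(|t|)>a_k$, contradicting the choice of $k+1$. This proves Theorem~\ref{thm:kernel}.\qed

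\end{document}
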